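\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathop{\mathbb E}}
\renewcommand{\Pr}{\mathop{\mathbb P}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\sub}{\texttt{Sub}}
\newcommand{\GL}{\mathrm{GL}}
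\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{List-Decodable Subspace Recovery:\\
Anti-Concentration Alone Is Not Enough under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable subspace recovery, an $\alpha$ fraction of the input points
come from a distribution on $\R^d$ whose covariance is an unknown projector
$\Pi_*$, and an adversary supplies the rest. If the inliers are anti-concentrated,
then $O_\alpha(d)$ samples determine $\Pi_*$ exactly, up to a list of size
$O(1/\alpha)$. Known polynomial-time algorithms with dimension-independent error
assume more, for example certifiable anti-concentration or hypercontractivity of
quadratic polynomials. Bakshi and Kothari drew attention to this mismatch.

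We show that it is unavoidable under the randomized Exponential Time Hypothesis.
Fix any $\alpha<1$ and any $\delta,\beta>0$. For noiseless isotropic inliers that
are anti-concentrated at every scale above $\delta$, it takes time
$d^{\Omega(\log\log d)}$ to output a list, of any size, that contains a matrix
within Frobenius distance $d^{1/2-\beta}$ of $\Pi_*$. Error $\sqrt d$ is trivial.
The bound holds even with $1\%$ outliers, where the answer is unique. The same
running time is needed for robust noiseless linear regression with
anti-concentrated covariates of unknown covariance, and to distinguish an
anti-concentrated point set from one with $99\%$ of its points on a hyperplane.

Our hard distributions are heavy-tailed. They are projections of random sparse
combinations of standard and Fourier basis vectors. We prove that they are
anti-concentrated using an inverse theorem: a set of colorings that is closed under
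renaming colors and has large additive energy must correlate with the colorings
of a single partition.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $99\%$ of the points $x_1,\ldots,x_n\in\R^d$ are sampled from an
isotropic distribution on an unknown subspace $V_*$, with no noise at all. Suppose
also that this distribution is \emph{anti-concentrated}: in no direction of $V_*$
does a thin slab around the origin carry much mass. Then $V_*$ is easy to describe.
It is the only subspace that contains $99\%$ of the points and is robustly spanned
by them. Is it also easy to find?

When the fraction $\alpha$ of inliers drops below $1/2$, one asks for a short list
of candidates. This is \emph{list-decodable subspace recovery}, first studied by
Raghavendra and Yau~\cite{RY20b} and by Bakshi and Kothari~\cite{BK21}.
Statistically, anti-concentration is all that is needed. For every constant
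$\alpha$, it gives exact recovery from $O(d)$ samples with a list of size
$O(1/\alpha)$ (see Appendix~\ref{sec:exact}).

The efficient algorithms need more. Bakshi and Kothari obtain Frobenius error
$O(1/\alpha)$ when quadratic polynomials of the inliers have bounded variance and
are certifiably hypercontractive. They obtain any constant error when, in
addition, anti-concentration has a low-degree sum-of-squares certificate. Ivkov
and Kothari~\cite{IK22} reach exponentially small error under assumptions of the
same kind. At the end of their technical overview, Bakshi and Kothari point out
that hypercontractivity improves their algorithm although it plays no role in
identifiability. This leaves a basic question.

\begin{quote}
\emph{Does anti-concentration alone allow subspace recovery in polynomial time,
at least with dimension-independent error?}
\end{quote}

We show that the answer is no under the randomized Exponential Time Hypothesis
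(ETH). The failure is nearly total. For every constant $\alpha<1$, no
polynomial-time algorithm improves on the trivial Frobenius error $\sqrt d$ by a
factor $d^{\Omega(1)}$.

\paragraph{Why is a worst-case reduction delicate?}
An estimator is only required to work when its distributional assumption holds.
A standard gap reduction gives control over all directions on unsatisfiable
formulas, and exhibits one good direction on satisfiable formulas. Here we need
both at once. The estimator is useful only on a satisfiable formula, and there we
must prove that the inliers are anti-concentrated in \emph{every} direction other
than the planted ones.

\subsection{Our Results}

We use the model of~\cite{BK21}.

\begin{model}[Subspace recovery with outliers]
Let $\alpha\in(0,1)$, let $\Pi_*$ be the orthogonal projector onto a subspace
$V_*\subseteq\R^d$, and let $\cD$ have mean $0$ and covariance $\Pi_*$. A sample of
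size $n$ from $\sub_{\cD}(\alpha,\Pi_*)$ consists of $\lceil\alpha n\rceil$
independent draws from $\cD$, called inliers, and $n-\lceil\alpha n\rceil$
arbitrary points, listed in an arbitrary order.
\end{model}

\begin{definition}[Anti-concentration]
A distribution $\cD$ with mean $0$ and covariance $\Sigma$ is
\emph{$(C,\delta)$-anti-concentrated} if, for all $v$ with $v^\top\Sigma v>0$ and
all $\tau\ge\delta$,
\[
 \Pr_{x\sim\cD}\Big[\,|\iprod{v,x}|\le\tau\sqrt{v^\top\Sigma v}\,\Big]\le C\tau .
\]
\end{definition}

Identifiability needs this inequality at only one scale, $\tau=\Theta(\alpha/C)$.
In our results $C=12$, and $\delta$ may be any positive constant, however small
compared with $\alpha$. Throughout, ETH means the randomized version of the
hypothesis of~\cite{IP01}: for some $\gamma>0$, no randomized algorithm decides
3-SAT on $\nu$ variables in time $O(2^{\gamma\nu})$.

\begin{theorem}[Hardness of subspace recovery]\label{thm:main}
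Assume ETH. For all $\alpha,\delta\in(0,1)$ and every integer $k\ge1$, there is
$c>0$ such that no randomized algorithm with running time $d^{c\log\log d}$ has
the following guarantee.

Let $\cD$ be any $(12,\delta)$-anti-concentrated distribution on $\R^d$ whose
covariance is a projector $\Pi_*$ onto a subspace of codimension $d^{1-1/k}$.
Given a sample from $\sub_{\cD}(\alpha,\Pi_*)$ of a size that it chooses, the
algorithm outputs a list of matrices that, with probability at least $2/3$,
contains some $\hat\Pi$ with
\[
 \norm{\hat\Pi-\Pi_*}_F^2\ \le\ 0.99\,d^{1-1/k}.
\]
\end{theorem}

The identity matrix has squared error exactly $d^{1-1/k}$. So a polynomial-time
algorithm cannot gain even $1\%$ over an estimate that ignores the data. The case
$k=1$ is that of a hyperplane. Large $k$ rules out Frobenius error
$d^{1/2-\beta}$ for every $\beta>0$. The list size and the number of samples are
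limited only by the running time. The hard distributions are supported on finitely
many rational points, so the theorem is about ordinary Turing machines.

\paragraph{Discussion and comparison with prior work.}
For small $\delta$, the inputs of Theorem~\ref{thm:main} can be solved with error
$0$ from $O(d)$ samples if time is unlimited. With the moment assumptions
of~\cite{BK21}, error $O(1/\alpha)$ is possible in polynomial time. Without them,
the best polynomial-time error is $d^{1/2-o(1)}$. Thus an assumption beyond
anti-concentration is needed for computational reasons alone. To our knowledge,
no superpolynomial lower bound under a worst-case hypothesis was known for
anti-concentrated inliers and constant $\alpha$.

The theorem has three limitations. First, the lower bound is only slightly
superpolynomial, and we do not rule out quasi-polynomial algorithms. Second, our
inliers are heavy-tailed: we claim no bound on their moments beyond the second. In
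particular, we do not decide whether \emph{certificates} of anti-concentration are
needed once hypercontractivity is assumed. Third, we make the covariance exactly a
projector by modifying the distribution on an event of tiny probability. The
hardness does not come from this step. It also holds for the unmodified
distribution, whose covariance lies between $\Pi_*/2$ and $\Pi_*$.

\paragraph{Regression and covariance estimation.}
Anti-concentration is also the standard identifiability condition in
list-decodable linear regression~\cite{KKK19,RY20a} and covariance
estimation~\cite{IK22}. The lower bound extends to both.

\begin{corollary}\label{cor:other}
Assume ETH and fix $\alpha,\delta\in(0,1)$. For some $c>0$, neither of the
following tasks can be solved with probability $2/3$ in time $d^{c\log\log d}$.
In both, an $\alpha$ fraction of the input is i.i.d., the rest is arbitrary, and
$\cD$ is $(12,\delta)$-anti-concentrated with an unknown and unrestricted
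covariance $\Sigma$.
\begin{enumerate}
\item The inliers are $(x,\iprod{\ell_*,x})$ with $x\sim\cD$, and $\Sigma$ is
nonsingular. Output a list containing $\hat\ell$ with
$\norm{\hat\ell-\ell_*}\le\norm{\ell_*}/2$.
\item The inliers are $x\sim\cD$. Output a list containing $\hat\Sigma$ such that
$\Gamma^{-1}\Sigma\preceq\hat\Sigma\preceq\Gamma\Sigma$ for some finite $\Gamma$.
\end{enumerate}
\end{corollary}

\paragraph{Certifying anti-concentration.}
Our construction also shows that efficient certificates of anti-concentration, of
any kind, cannot cover all anti-concentrated point sets. This is so even at
constant scale, and even if the certificate only has to exclude a hyperplane
containing $99\%$ of the points.

\begin{theorem}[Hardness of certification]\label{thm:cert}
Assume ETH and fix $\alpha,\delta\in(0,1)$. For some $c>0$, no randomized
algorithm with running time $d^{c\log\log d}$ distinguishes the following cases,
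given $n=d^8$ points $x_i\in\mathbb Q^d$ with
$\frac12I\preceq\frac1n\sum_ix_ix_i^\top\preceq2I$.
\begin{description}
\item[Yes:] Some hyperplane through the origin contains at least $\alpha n$ of the
points.
\item[No:] For all unit $v$ and all $\tau\ge\delta$, at most $13\tau n$ of the
points satisfy $|\iprod{v,x_i}|\le\tau$.
\end{description}
\end{theorem}

Apply this with $\delta\le1/26$ to the subspace
$\{(\iprod{v,x_i})_i:v\in\R^d\}$ of $\R^n$. It follows that it is equally hard to
tell a subspace that contains a nonzero $(1-\alpha)n$-sparse vector from one in
which every vector $y$ satisfies $\sqrt n\,\norm y_2\le74\,\norm y_1$.

\subsection{Related Work}

\paragraph{Algorithms.}
Certifiable anti-concentration was introduced in~\cite{KKK19,RY20a}. Bakshi,
Kothari, Rajendran, Tulsiani and Vijayaraghavan~\cite{BKRTV24} gave
quasi-polynomial-time certificates for a class that includes anti-concentrated
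bounded product distributions and $\ell_p$ balls. Certificates for moment upper
bounds are now known for all subgaussian~\cite{DHPT25} and all
log-concave~\cite{Sto26} distributions. List-decodable covariance estimation in
relative Frobenius norm also has a spectral algorithm~\cite{DKLPP23}. Each of
these results assumes control of moments beyond the second.

\paragraph{Worst-case hardness.}
Khachiyan~\cite{Kha95} proved that it is NP-hard to find a hyperplane containing
many given points. Bhattiprolu, Guruswami, Lee and Ren~\cite{BGLR25} proved that
the sparsest vector in a real subspace is NP-hard to approximate within any
constant factor. The work closest to ours is that of Hardt and
Moitra~\cite{HM13}. Under the Small Set Expansion Hypothesis, they show that
subspace recovery is hard when the fraction of inliers is slightly below
$\dim(V_*)/d$. Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV25} strengthen
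this to allow slack in the dimension. These results do not promise that the
inliers are anti-concentrated, and the last two concern low-dimensional subspaces
holding a small fraction of the points. Barak et al.~\cite{BBHKSZ12} and Hopkins
and Li~\cite{HL19} give worst-case evidence that \emph{certifying} moment bounds
or resilience is hard. That does not by itself exclude an estimator that uses no
certificate.

\paragraph{Average-case hardness.}
For list-decodable regression with Gaussian covariates, statistical query
algorithms need complexity $d^{\poly(1/\alpha)}$~\cite{DKPPS21}. This is
polynomial for each fixed $\alpha$. As noted in~\cite{BKRTV24}, certifying
anti-concentration at scales near $d^{-1/2}$ would solve continuous
LWE~\cite{BRST21}. Low-degree lower bounds for the planted sparse vector
problem~\cite{MW21} suggest that hardness of the kind we prove should hold.
However, Jia and Vijayaraghavan~\cite{JV26} show that low-degree predictions can
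fail for robust subspace recovery.

\paragraph{Borrowed ideas.}
Indicators of subgroups are extremal for the uncertainty principle of Donoho and
Stark~\cite{DS89}. Testing for such a vector in two bases is the idea behind the
hidden-subspace money of Aaronson and Christiano~\cite{AC12}. Grouping variables
into blocks and guessing counts follows the $2^{\Omega(m\log m)}$ lower bounds of
Cygan et al.~\cite{CFG17} for graph embedding problems. Lemma~\ref{lem:invariant}
is in the spirit of the theorems of Schlichting~\cite{Sch80} and of Bergman and
Lenstra~\cite{BL89} on almost invariant subgroups. We prove it directly.

\section{Technical Overview}

We start with a 3-CNF formula on $\nu$ variables that has a unique satisfying
assignment. From it we build a samplable distribution in dimension
$2^{O(\nu/\log\nu)}$. Most of its mass lies on a hyperplane $h^\perp$, where $h$
encodes the assignment, and that part is anti-concentrated.

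\subsection{Hiding a Hyperplane with the Uncertainty Principle}

Index the coordinates by a vector space $G$ over $\F_2$ with $N$ elements. Let $h$
be the normalized indicator of an unknown subspace $Y_*\subseteq G$ with $S$
elements. Then $h$ has $S$ nonzero coordinates and $N/S$ nonzero Fourier
coefficients.

Let $x$ be a random combination of standard basis vectors, each used with
probability about $\epsilon/S$, and of Fourier basis vectors, each used with
probability about $\epsilon S/N$. With probability $1-\epsilon$ we miss both
supports of $h$, and then $\iprod{h,x}=0$ exactly. We can sample $x$ without
knowing $Y_*$.

Now consider another unit direction $f$. If a constant part of its mass lies on
coordinates much smaller than those of $h$, in either basis, then $\iprod{f,x}$ is
anti-concentrated. So a bad direction must be about as sparse as $h$ in
\emph{both} bases. This is near-equality in the uncertainty principle, and it
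forces the large coordinates of $f$ to have large additive energy.

We remove the bad directions by projecting $x$ onto a known subspace $L$ that
contains $h$. The task is to design $L$ so that $h$ is essentially its only doubly
sparse vector.

\subsection{From Additive Structure to Satisfying Assignments}

Group the variables into $m\approx\nu/\log s$ blocks. Each block takes one of
$s\approx\nu^{1/4}$ values. Add one \emph{anchor} for each value, and let $G$ be
the set of colorings of the blocks and anchors with $q=2^t$ colors. Here $t$ is a
large constant. An assignment defines a partition, in which each block joins the
anchor of its value. The colorings that are constant on its parts form the
subspace $Y_*$. A coloring spends $t$ bits on a block, while the assignment spends
$\log s$. This is the source of the factor $\log\log d$.

We let $L$ consist of the functions with two properties.

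\paragraph{Symmetry.}
A function in $L$ is invariant under all permutations of the colors. By the
Balog--Szemer\'edi--Gowers and Freiman--Ruzsa theorems, a set of large energy
correlates with some subspace of $G$. Invariance under the \emph{linear}
permutations of $\F_2^t$ lets us take this subspace to be a power $V^t$.
Invariance under \emph{nonlinear} permutations then forces $V$ to be closed under
coordinatewise products. Such a $V$ comes from a partition. The two sparsity
bounds determine $|V|^t$ up to a factor independent of $t$, so the partition has
exactly $s$ parts.

\paragraph{Support.}
We guess the joint statistics of the values that the assignment gives to the
clauses. There are only $2^{o(\nu)}$ possibilities. A function in $L$ must be
supported on colorings that reproduce these statistics. If a partition with $s$
parts has a constant fraction of its colorings in this set, then it encodes a
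satisfying assignment. The proof is a polynomial identity test, and no PCP theorem
is needed.

\medskip
Symmetry has a second use. The vector $h$ multiplied by a character is as sparse
as $h$ in both bases, and it would spoil the anti-concentration of the inliers.
In a symmetric function, each nontrivial character of $Y_*$ comes with at least
$q-2$ others of equal weight. Such a function is no longer sparse enough.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of
a matrix, and $\norm\cdot_F$ for the Frobenius norm. Logarithms are in base $2$.

\subsection{Colorings and the Fourier Transform}

Let $Q=\F_2^t$ and $q=2^t$. For a finite set $J$, let $G=Q^J$ and $N=|G|$. We view
$z\in G$ both as a coloring $J\to Q$ and as a $t\times J$ matrix with rows
$z_1,\ldots,z_t\in\F_2^J$. For a subspace $V\subseteq\F_2^J$, we write $V^t$ for
the set of matrices with all rows in $V$. The coordinatewise product of
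$u,u'\in\F_2^J$ is $u\circ u'$.

The group $\Sym(Q)$ of all permutations of $Q$ acts on $G$ by renaming colors. Its
subgroup $\GL_t=\GL_t(\F_2)$ acts by left multiplication. A subset of $G$, or a
function on $G$, is \emph{symmetric} if it is invariant under $\Sym(Q)$. For a
partition $\cP$ of $J$ into $|\cP|$ nonempty parts, let $Y_{\cP}$ be the set of
colorings that are constant on each part. It is symmetric and has $q^{|\cP|}$
elements. It equals $V^t$, where $V$ is spanned by the indicators of the parts.

For $\omega,z\in G$, let $\omega\cdot z\in\F_2$ be the entrywise inner product,
and let $Y^\perp$ be the annihilator of a subspace $Y\subseteq G$. The matrix
$F(\omega,z)=N^{-1/2}(-1)^{\omega\cdot z}$ is symmetric and orthogonal. We write
$\hat f=Ff$. If $f$ is supported on $Y$, then $\hat f$ is constant on the cosets
of $Y^\perp$. The transform of $\one_Y$ is supported on $Y^\perp$. For
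$B\subseteq G$, let $R_B$ be the operator that multiplies a function by $\one_B$.
Then $FR_{Y^\perp}F$ averages a function over the cosets of $Y$.

\subsection{Standard Facts}

The \emph{additive energy} of $B\subseteq G$ is
$\En(B)=|\{(a,b,a',b')\in B^4:a+b=a'+b'\}|$. It is at most $|B|^3$.

\begin{fact}[Balog--Szemer\'edi--Gowers and Ruzsa~\cite{BS94,Gow98,Ruz99}]
\label{fact:bsg}
For every $\kappa>0$ there is $\kappa_1\in(0,1)$ with the following property. If
$B$ is a nonempty subset of a finite vector space over $\F_2$ and
$\En(B)\ge\kappa|B|^3$, then some linear subspace $Y$ satisfies
$|B\cap Y|\ge\kappa_1|B|$ and $|Y|\le|B|/\kappa_1$.
\end{fact}

Indeed, the first theorem gives $B'\subseteq B$ with $|B'|=\Omega_\kappa(|B|)$ and
$|B'+B'|=O_\kappa(|B'|)$. The second places $B'$ in a subspace of size
$O_\kappa(|B'|)$.

\begin{fact}[Calabro, Impagliazzo, Kabanets and Paturi~\cite{CIKP08}]
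\label{fact:unique}
Assume ETH. For some $\gamma>0$, no randomized algorithm with running time
$O(2^{\gamma\nu})$ decides satisfiability of 3-CNF formulas on $\nu$ variables
that have at most one satisfying assignment.
\end{fact}

\begin{fact}[Berry--Esseen]\label{fact:be}
Let $\xi_1,\xi_2,\ldots$ be independent, each equal to $1/b$ times a sum of $b^2$
independent uniform signs. If $\sum_ic_i^2=\sigma^2>0$, then
$\Pr[|\sum_ic_i\xi_i|\le\tau]\le\sqrt{2/\pi}\,\tau/\sigma+2/b$.
\end{fact}

This holds because each sign has a coefficient of size at most $\sigma/b$, so the
Kolmogorov distance to $\mathcal N(0,\sigma^2)$ is at most $1/b$.

\begin{fact}[Identity testing]\label{fact:pit}
A nonzero real trilinear form, evaluated at three independent uniform $0/1$
vectors, is nonzero with probability at least $1/8$. A nonzero bilinear map
between finite vector spaces over $\F_2$, evaluated at a uniform pair of vectors,
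is nonzero with probability at least $1/4$.
\end{fact}

To see this, substitute one argument at a time. Each substitution leaves a nonzero
map with probability at least $1/2$.

\section{Hardness of List-Decodable Subspace Recovery}\label{sec:main}

This section proves Theorem~\ref{thm:main}, assuming one lemma that we prove in
Section~\ref{sec:spread}.

\paragraph{Constants.}
Given $\alpha$ and $\delta$, let $\epsilon\le(1-\alpha)/100$ be a power of $1/4$,
and put
\[
 \lambda=\epsilon\delta/2000,\qquad b=\lceil10/\delta\rceil .
\]
Let $t$ be an even integer that is sufficiently large in terms of $\lambda$, and
let $q=2^t$. None of these depends on the formula.

\paragraph{Blocks, anchors and profiles.}
Let $\varphi$ be a 3-CNF formula on $\nu$ variables with at most one satisfying
assignment, where $\nu$ is large. Put
\[
 w=\lfloor\tfrac14\log\nu\rfloor,\qquad \Lambda=\{0,1\}^w,\qquad s=2^w,\qquad
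 m=\lceil\nu/w\rceil .
\]
Add fewer than $w$ variables, each forced to $0$ by a new clause, so that the
variables form $m$ blocks of size $w$. Repeat literals so that every clause is an
ordered triple of literals. An assignment is now a map $\sigma:[m]\to\Lambda$. We
call the elements of $[m]$ \emph{blocks} and those of $\Lambda$ \emph{anchors}.
Let
\[
 J=\Lambda\sqcup[m],\qquad G=Q^J,\qquad N=q^{s+m},\qquad S=q^s .
\]

The \emph{type} of a clause lists the signs of its three literals and their
positions within their blocks. For a type $\rho$, let $E_\rho\subseteq[m]^3$ be
the set of triples of blocks that carry a clause of type $\rho$. Let
$T_\rho\subseteq\Lambda^3$ be the set of triples of values that satisfy such a
clause. Add a dummy type $0$, with $E_0=\{(i,i,i):i\in[m]\}$ and $T_0=\Lambda^3$.
Then $\sigma$ satisfies $\varphi$ if and only if it maps $E_\rho$ into $T_\rho$
for every $\rho$.

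A \emph{profile} $H$ gives, for each type $\rho$, a function
$H_\rho:\Lambda^3\to\{0,1,\ldots,m^3\}$ that vanishes outside $T_\rho$. The
\emph{profile of a satisfying assignment} $\sigma$ is the one in which
$H_\rho(x)$ counts the triples of $E_\rho$ that $\sigma$ maps to $x$. The number
of profiles is at most
\begin{equation}\label{eq:profiles}
 (m^3+1)^{s^3(8w^3+1)}=2^{O(\nu^{3/4}\log^4\nu)} .
\end{equation}

\paragraph{The subspace $L$.}
Fix a profile $H$. Extend $\one_{E_\rho}$ and $H_\rho$ by zero to $J^3$, and let
$\mu_\rho=\one_{E_\rho}-H_\rho$. For a map $\pi$ from $J$ to any set $U$, define
the push-forward $\pi_\#\mu_\rho:U^3\to\mathbb Z$ by
\[
 (\pi_\#\mu_\rho)(u_1,u_2,u_3)
 =\sum_{\pi(j_1)=u_1,\ \pi(j_2)=u_2,\ \pi(j_3)=u_3}\mu_\rho(j_1,j_2,j_3).
\]
Let
\begin{align*}
 A&=\{z\in G: z_\#\mu_\rho=0\text{ for every type }\rho\},\\
 L&=\{f\in\R^G: f\text{ is symmetric and vanishes outside }A\}.
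\end{align*}
The set $A$ is symmetric. The orthogonal projector $P$ onto $L$ averages over the
orbits of $\Sym(Q)$ and then multiplies by $\one_A$. It has rational entries and
can be computed in time $\poly(N)$.

\paragraph{The data distribution.}
Put $K=N^{k-1}$ and $d=NK=N^k$, so that $K=d^{1-1/k}$. Identify $\R^d$ with the
real $G\times[K]$ matrices. Let
\[
 p=\frac{\epsilon}{2S},\qquad p'=\frac{\epsilon S}{2N}.
\]
For $z,\omega\in G$, draw $\theta_z\sim\mathrm{Bernoulli}(p)$ and
$\theta'_\omega\sim\mathrm{Bernoulli}(p')$. Draw three $G\times[K]$ matrices
$\Xi,\Xi',\Xi''$ with entries distributed as in Fact~\ref{fact:be}. All these
variables are independent. One data point is
\begin{equation}\label{eq:X}
 X=P\left(\frac{\mathrm{diag}(\theta)\,\Xi}{\sqrt{2p}}
 +F\,\frac{\mathrm{diag}(\theta')\,\Xi'}{\sqrt{2p'}}\right)+(I-P)\,\Xi'' .
\end{equation}
It has mean $0$ and covariance $I$. The numbers $2p$, $2p'$ and $N$ are integer
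powers of $4$. Hence $X$ is rational, and it can be sampled exactly in time
$\poly(d)$.

\begin{mdframed}
\begin{algorithm}[Unique 3-SAT from subspace recovery]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] A formula $\varphi$ as above, and an algorithm $\cA$ for
list-decodable subspace recovery.
\item[Operation:] For each profile $H$:
\begin{enumerate}
\item Run $\cA$ on independent copies of the point $X$ in~\eqref{eq:X}. Stop it if
it exceeds its time bound.
\item Apply the rounding of Lemma~\ref{lem:round} to each matrix in its list.
\item If one of the resulting assignments satisfies $\varphi$, return it.
\end{enumerate}
\item[Output:] The assignment found, or ``unsatisfiable'' if none was found.
\end{description}
\end{algorithm}
\end{mdframed}

\subsection{Analysis of Algorithm~\ref{alg:main}}

In the \emph{planted case}, $\varphi$ has a unique satisfying assignment
$\sigma_*$ and $H$ is its profile. Let $\cP_*$ be the partition of $J$ into the
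$s$ parts $\{x\}\cup\sigma_*^{-1}(x)$, for $x\in\Lambda$. Put
\[
 Y_*=Y_{\cP_*},\qquad h=S^{-1/2}\one_{Y_*},\qquad \Pi_*=I-hh^\top\otimes I_K .
\]
Thus $\Pi_*$ projects onto the matrices whose columns are all orthogonal to $h$.
This subspace has codimension $K$.

In the \emph{null case}, $\varphi$ is unsatisfiable and $H$ is any profile. We
need this case only for Theorem~\ref{thm:cert}. There we use the conventions
$Y_*=Y_*^\perp=\emptyset$, $h=0$ and $\Pi_*=I$.

The first lemma says that $A$ singles out the planted partition.

\begin{lemma}[Partitions in $A$]\label{lem:sound}
In the planted case $Y_*\subseteq A$, and so $h\in L$. In both cases, every
partition $\cP$ of $J$ with exactly $s$ parts and $Y_{\cP}\ne Y_*$ satisfies
\[
 |A\cap Y_{\cP}|\le(7/8)^{\lfloor t/3\rfloor}\,|Y_{\cP}| .
\]
\end{lemma}

The main step is the next lemma. For a unit vector $f\in\R^G$, call $z\in G$ a
\emph{light point} if $z\notin Y_*$ and $f(z)^2\le\lambda/S$. Call $\omega\in G$ a
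\emph{light frequency} if $\omega\notin Y_*^\perp$ and
$\hat f(\omega)^2\le\lambda S/N$.

\begin{lemma}[Every other direction is spread]\label{lem:spread}
In both cases, every unit vector $f\in L$ with $\iprod{f,h}=0$ satisfies
\[
 \sum_{\text{light points }z}f(z)^2\ge\frac1{25}
 \qquad\text{or}\qquad
 \sum_{\text{light frequencies }\omega}\hat f(\omega)^2\ge\frac1{25}.
\]
\end{lemma}

From this we deduce that the data satisfy the promise of Theorem~\ref{thm:main}.
Let $\cE$ be the event that $\theta$ vanishes on $Y_*$ and $\theta'$ vanishes on
$Y_*^\perp$. Let $\cD_0$ be the law of $X$ conditioned on $\cE$.

\begin{lemma}[The inlier distribution]\label{lem:valid}
In both cases the following hold.
\begin{enumerate}
\item We have $\Pr[\cE]\ge1-\epsilon$. The distribution $\cD_0$ has mean $0$, has
covariance between $\Pi_*/2$ and $\Pi_*$, and is $(12,\delta)$-anti-concentrated.
\item For each rational $\eta\in(0,\delta/5]$, there is a
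$(12,\delta)$-anti-concentrated distribution $\cD$ within total variation distance
$\eta$ of $\cD_0$. It is supported on finitely many rational points, and has mean
$0$ and covariance exactly $\Pi_*$.
\end{enumerate}
\end{lemma}

Finally, a slightly nontrivial estimate of $\Pi_*$ reveals the assignment.

\begin{lemma}[Rounding]\label{lem:round}
There is a randomized polynomial-time procedure that maps a $d\times d$ matrix
$\hat\Pi$ to a list of assignments. In the planted case, if
$\norm{\hat\Pi-\Pi_*}_F^2\le0.99K$, then the list contains $\sigma_*$ with
probability at least $0.99$.
\end{lemma}

These lemmas give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cA$ has the stated guarantee and runs in time $d^{c\log\log d}$.
Let $n$ be the number of samples it asks for. Algorithm~\ref{alg:main} checks its
answers, so it is always correct on unsatisfiable formulas.

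Suppose that $\varphi$ is satisfiable, and consider the iteration in which $H$ is
the profile of $\sigma_*$. By Markov's inequality, with probability at least
$0.99$ the event $\cE$ fails for at most $(1-\alpha)n$ of the samples. Condition
on the set of samples for which it fails, and suppose that this bound holds. The
other samples are independent draws from $\cD_0$. Call the first
$\lceil\alpha n\rceil$ of them inliers, and all remaining samples outliers.

Take $\cD$ from Lemma~\ref{lem:valid} with $\eta\le1/(100n)$. The input of $\cA$
is within total variation distance $0.01$ of a sample from
$\sub_{\cD}(\alpha,\Pi_*)$. Hence, with probability at least
$0.99\,(2/3-0.01)$, the list of $\cA$ contains some $\hat\Pi$ with
$\norm{\hat\Pi-\Pi_*}_F^2\le0.99K$. By Lemma~\ref{lem:round}, we find $\sigma_*$
with probability more than $1/2$. Two runs raise this above $3/4$.

It remains to bound the time. For large $\nu$,
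\[
 \log d=kt(s+m)\le\frac{5kt\,\nu}{\log\nu},\qquad \log\log d\le\log\nu .
\]
Thus $d=2^{o(\nu)}$ and $d^{c\log\log d}\le2^{5ckt\nu}$. By~\eqref{eq:profiles},
the total time is $2^{O(ckt\nu)+o(\nu)}$. If $c$ is small enough in terms of $k$,
$t$ and $\gamma$, this contradicts Fact~\ref{fact:unique}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

Let $\cP$ be a partition of $J$, and let $\pi:J\to\cP$ send each element to its
part. The elements of $Y_{\cP}$ are the colorings $z(j)=y(\pi(j))$ with
$y\in Q^{\cP}$. For such a coloring,
\[
 z_\#\mu_\rho=y_\#(\pi_\#\mu_\rho).
\]
In the planted case with $\cP=\cP_*$, we have $\pi_\#\mu_\rho=0$ for every $\rho$,
because $H$ is the profile of $\sigma_*$. Therefore $Y_*\subseteq A$.

Conversely, suppose that $\cP$ has $s$ parts and that $\pi_\#\mu_\rho=0$ for every
$\rho$. We claim that we are in the planted case and $\cP=\cP_*$. If a part $C$
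had no anchor, then $(\pi_\#\mu_0)(C,C,C)=|C|>0$. So every part contains an
anchor. There are $s$ parts and $s$ anchors, so each part contains exactly one.
Let $\sigma(i)$ be the anchor in the part of block $i$. The equation
$\pi_\#\mu_\rho=0$ says that $\sigma$ maps exactly $H_\rho(x)$ triples of $E_\rho$
to each $x\in\Lambda^3$. Since $H_\rho$ vanishes outside $T_\rho$, the assignment
$\sigma$ satisfies $\varphi$. This proves the claim.

So if $\cP$ has $s$ parts and $Y_{\cP}\ne Y_*$, then $\Delta=\pi_\#\mu_\rho$ is
nonzero for some $\rho$. Choose $y\in Q^{\cP}$ uniformly, and regard its rows
$y_1,\ldots,y_t$ as real $0/1$ vectors. If $y_\#\Delta=0$, then for each
$a\le\lfloor t/3\rfloor$,
\[
 \sum_{C_1,C_2,C_3\in\cP}\Delta(C_1,C_2,C_3)\,
 y_{3a-2}(C_1)\,y_{3a-1}(C_2)\,y_{3a}(C_3)=0 .
\]
The reason is that the product of the three bits depends only on the colors of
$C_1,C_2,C_3$. These $\lfloor t/3\rfloor$ events are independent. By
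Fact~\ref{fact:pit}, each has probability at most $7/8$. \qed

\subsection{Anti-Concentration of the Inliers: Proof of Lemma~\ref{lem:valid}}

A union bound gives $\Pr[\cE]\ge1-Sp-(N/S)p'=1-\epsilon$. Conditioning on $\cE$
sets some of the Bernoulli variables to $0$. All other variables remain
independent and keep their laws. In particular, $\cD_0$ has mean $0$. Below, all
probabilities are conditional on $\cE$.

Let $v\in\R^{G\times[K]}$. Write its $j$-th column as $f_j+g_j$, with $f_j\in L$
and $g_j\perp L$. Given $\theta$ and $\theta'$, the variable $\iprod{v,X}$ is a
linear form in the entries of $\Xi,\Xi',\Xi''$. Its variance is
\begin{equation}\label{eq:var}
 W(v)=\sum_{j\le K}\big(W_0(f_j)+\norm{g_j}^2\big),\qquad\text{where}\quad
 W_0(f)=\sum_{z\notin Y_*}\frac{\theta_zf(z)^2}{2p}
 +\sum_{\omega\notin Y_*^\perp}\frac{\theta'_\omega\hat f(\omega)^2}{2p'} .
\end{equation}

\paragraph{Covariance.}
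Let $\Sigma_0$ be the covariance of $\cD_0$. In the null case $\Sigma_0=I$. In the
planted case, put $P_1=R_{Y_*}$ and $P_2=FR_{Y_*^\perp}F$. Then
\[
 \E W_0(f)=\norm f^2-\tfrac12\norm{P_1f}^2-\tfrac12\norm{P_2f}^2 .
\]
The projectors $P_1$ and $P_2$ commute, and $P_1P_2=hh^\top$. Therefore
$P_1+P_2\preceq I+hh^\top$. It follows that $\E W_0(h)=0$, and that
$\frac12\norm f^2\le\E W_0(f)\le\norm f^2$ whenever $f\perp h$. Since $h\in L$,
the column $f_j+g_j$ is orthogonal to $h$ exactly when $f_j$ is. Hence
$\Pi_*/2\preceq\Sigma_0\preceq\Pi_*$.

\paragraph{One column.}
Let $f\in L$ be a unit vector orthogonal to $h$. Suppose that the first
alternative of Lemma~\ref{lem:spread} holds. Let $Z=\sum\theta_zf(z)^2/p$, where
the sum is over the light points. Then $W_0(f)\ge Z/2$, $\E Z\ge1/25$, and
\[
 \mathrm{Var}(Z)\le\frac{\lambda}{Sp}\,\E Z=\frac{2\lambda}{\epsilon}\,\E Z .
\]
Chebyshev's inequality gives
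$\Pr[Z<\frac12\E Z]\le8\lambda/(\epsilon\E Z)\le200\lambda/\epsilon$. The second
alternative is handled in the same way, because
$\lambda S/(Np')=2\lambda/\epsilon$. By homogeneity, every $f\in L$ orthogonal to
$h$ satisfies
\begin{equation}\label{eq:onecol}
 \Pr\big[W_0(f)<\norm f^2/100\big]\le200\lambda/\epsilon=\delta/10 .
\end{equation}

\paragraph{All columns.}
Let $v$ be a unit vector in the range of $\Pi_*$. Call $j$ \emph{bad} if
$W_0(f_j)<\norm{f_j}^2/100$. By~\eqref{eq:onecol} and Markov's inequality,
$\sum_{j\text{ bad}}\norm{f_j}^2\le1/2$ with probability at least $1-\delta/5$. In
that event, \eqref{eq:var} gives $W(v)\ge1/200$. By Fact~\ref{fact:be},
\begin{equation}\label{eq:smallball}
 \Pr_{X\sim\cD_0}\big[|\iprod{v,X}|\le\tau\big]
 \le\frac\delta5+\frac2b+\sqrt{\frac{400}{\pi}}\,\tau
 \le\frac{2\delta}5+11.3\,\tau .
\end{equation}
The distribution $\cD_0$ is supported on the range of $\Pi_*$, and
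$v^\top\Sigma_0v\le1$. So $\cD_0$ is $(12,\delta)$-anti-concentrated.

\paragraph{Exact isotropy.}
The matrix $\Sigma_1=(\Pi_*-(1-\eta)\Sigma_0)/\eta$ is rational and positive
semidefinite, and it has the same range as $\Pi_*$. Symmetric Gaussian elimination
writes it as $\sum_ic_iu_iu_i^\top$, with rational $c_i>0$ and rational vectors
$u_i$ in that range. Take an integer $r$ with $r^2\ge\sum_ic_i$. Let $\cD_1$ put
mass $c_i/(2r^2)$ on each of $\pm ru_i$, and the remaining mass on $0$. It has
mean $0$ and covariance $\Sigma_1$.

Now $\cD=(1-\eta)\cD_0+\eta\cD_1$ has mean $0$ and covariance $\Pi_*$. Passing
from $\cD_0$ to $\cD$ increases the bound~\eqref{eq:smallball} by at most
$\eta\le\delta/5$. The result is still below $12\tau$ for $\tau\ge\delta$. \qed

\subsection{Rounding to an Assignment: Proof of Lemma~\ref{lem:round}}

Let $M\in\R^{G\times G}$ be the average of the $K$ diagonal blocks of
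$I-\hat\Pi$. By convexity,
\[
 \norm{M-hh^\top}_F^2\le\tfrac1K\norm{\hat\Pi-\Pi_*}_F^2\le0.99 .
\]
Hence $\norm M_F\le2$. Expanding the square also gives $h^\top Mh\ge1/200$. Let
$r_z$ be the norm of row $z$ of $M$. The procedure computes the set
\[
 U=\big\{z\in G:r_z\ge1/(400\sqrt S)\big\}.
\]
Since $\sum_zr_z^2\le4$, we have $|U|\le800^2S$. By Cauchy--Schwarz,
\[
 \frac1{200}\le h^\top Mh\le\frac1{\sqrt S}\sum_{z\in Y_*}r_z
 \le\frac1{400}+2\sqrt{\frac{|U\cap Y_*|}{S}} .
\]
So $|U\cap Y_*|\ge S/800^2$.

In one trial, the procedure draws $2w+1$ independent uniform colorings from $U$.
It assigns to each block an anchor that has the same color as the block in all of
them, if there is one.

With probability at least $800^{-4(2w+1)}=\nu^{-O(1)}$, all the colorings lie in
$Y_*$. Condition on this, so that they are independent and uniform in $U\cap Y_*$.
Each block $i$ then has the color of $\sigma_*(i)$ in all of them. Two given
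anchors share a color in exactly $S/q$ elements of $Y_*$. So they share a color in
one draw with probability at most $800^2/q$, which is at most $1/2$ for large $t$.
The probability that some two anchors agree in all draws is at most
$\binom s22^{-(2w+1)}\le1/4$. If no two do, the trial returns $\sigma_*$. Hence
$\nu^{O(1)}$ trials suffice. \qed

\section{Spreadness via Additive Structure}\label{sec:spread}

This section proves Lemma~\ref{lem:spread}. The main tool is an inverse theorem
for symmetric sets of colorings.

\begin{theorem}[Symmetric sets of large energy]\label{thm:inverse}
For every $\kappa>0$ there are $\kappa'>0$ and $t_0$ such that the following holds
for all $t\ge t_0$ and all finite $J$. If $B\subseteq Q^J$ is nonempty and
symmetric and $\En(B)\ge\kappa|B|^3$, then some partition $\cP$ of $J$ satisfies
\[
 |B\cap Y_{\cP}|\ge\kappa'\max\{|B|,|Y_{\cP}|\}.
\]
\end{theorem}

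It is essential that $\kappa'$ does not depend on $t$. We obtain the energy bound
from the following form of the uncertainty principle.

\begin{lemma}[Double sparsity forces energy]\label{lem:energy}
For all $B,\Omega\subseteq G$,
\[
 \norm{R_\Omega FR_B}^8\le\En(B)\,(|\Omega|/N)^3 .
\]
\end{lemma}

\begin{proof}
Let $\psi(y)=N^{-1}\sum_{\omega\in\Omega}(-1)^{\omega\cdot y}$. Then
$|\psi(y)|\le|\Omega|/N$, and $\sum_y\psi(y)^2=|\Omega|/N$ by Parseval's identity.
So $\sum_y\psi(y)^4\le(|\Omega|/N)^3$.

Put $T=R_\Omega FR_B$. The $(z,z')$ entry of $T^\top T$ is $\psi(z+z')$ if
$z,z'\in B$, and is $0$ otherwise. Let $r(y)$ count the ordered pairs in $B$ with
sum $y$, so that $\sum_yr(y)^2=\En(B)$. Then
\[
 \norm T^4\le\norm{T^\top T}_F^2=\sum_yr(y)\psi(y)^2
 \le\En(B)^{1/2}\Big(\sum_y\psi(y)^4\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spread}}

Suppose that both sums are less than $1/25$. Let
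\[
 B=\{z\notin Y_*:f(z)^2>\lambda/S\},\qquad
 \Omega=Y_*^\perp\cup\{\omega:\hat f(\omega)^2>\lambda S/N\}.
\]
The set $B$ is symmetric and is contained in $A\setminus Y_*$. Since $f$ is a unit
vector,
\[
 |B|\le S/\lambda,\qquad|\Omega|\le2N/(\lambda S).
\]
Write $f=f_0+R_Bf+f_1$, where $f_0=R_{Y_*}f$ and $f_1$ is the restriction of $f$
to the light points. Our supposition says that
\begin{equation}\label{eq:suppose}
 \norm{f_1}<0.2,\qquad\norm{R_\Omega\hat f}>\sqrt{24/25}>0.95 .
\end{equation}

\paragraph{The part on $Y_*$ has a flat spectrum.}
We claim that $\norm{R_\Omega\hat f_0}\le1/4$. In the null case $f_0=0$. In the
planted case, write $Y_*=V^t$. The function $\hat f_0$ is constant on the cosets
of $Y_*^\perp$, each of which has $N/S$ elements. It vanishes on $Y_*^\perp$
itself, because $\iprod{f,h}=0$. It is $\GL_t$-invariant, because $f_0$ is
invariant and $(g^\top\omega)\cdot z=\omega\cdot(gz)$.

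Let $\omega\notin Y_*^\perp$. Then the matrix-vector product $\omega u\in\F_2^t$
is nonzero for some $u\in V$. This product depends only on the coset of $\omega$.
As $g$ ranges over $\GL_t$, the vector $g\omega u$ takes $q-1$ values. So
$\hat f_0$ takes the value $\hat f_0(\omega)$ on at least $q-1$ cosets. Since
$\norm{\hat f_0}\le1$, we get
\[
 \hat f_0(\omega)^2\le\frac{S}{(q-1)N},\qquad\text{and so}\qquad
 \norm{R_\Omega\hat f_0}^2\le\frac{2}{\lambda(q-1)} .
\]
This is at most $1/16$ for large $t$, which proves the claim.

\paragraph{The remaining large coordinates have large energy.}
By the claim and~\eqref{eq:suppose},
\[
 \norm{R_\Omega FR_Bf}>0.95-0.25-0.2=1/2 .
\]
Lemma~\ref{lem:energy} now gives
\[
 \En(B)\ge2^{-8}(\lambda S/2)^3=2^{-11}\lambda^3S^3\ge2^{-11}\lambda^6|B|^3 .
\]
Since $\En(B)\le|B|^3$, it also gives $|B|\ge\lambda S/16$.

\paragraph{They come from a forbidden partition.}
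Apply Theorem~\ref{thm:inverse} with $\kappa=2^{-11}\lambda^6$. The constant
$\kappa'$ depends only on $\lambda$. We obtain a partition $\cP$ with
$|B\cap Y_{\cP}|\ge\kappa'\max\{|B|,|Y_{\cP}|\}$. In particular
$\kappa'|B|\le|Y_{\cP}|\le|B|/\kappa'$, so
\[
 \frac{\kappa'\lambda}{16}\le q^{|\cP|-s}\le\frac1{\kappa'\lambda}.
\]
Once $q>16/(\kappa'\lambda)$, this forces $|\cP|=s$. The set $B$ meets $Y_{\cP}$
and avoids $Y_*$, so $Y_{\cP}\ne Y_*$. Since $B\subseteq A$,
Lemma~\ref{lem:sound} yields $\kappa'\le(7/8)^{\lfloor t/3\rfloor}$. This is false
for large $t$. \qed

\subsection{Proof of Theorem~\ref{thm:inverse}}

By Fact~\ref{fact:bsg}, the set $B$ correlates with some subspace of $G$. The
first lemma below uses linear permutations of the colors to replace it by a
subspace $V^t$. The second uses the other permutations to show that $V^t=Y_{\cP}$
for a partition $\cP$. Together they prove the theorem.

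\begin{lemma}[Linear symmetry gives a power]\label{lem:invariant}
For every $\kappa_1\in(0,1)$ there are $\kappa'>0$ and $t_0$ such that the
following holds for $t\ge t_0$. Let $B\subseteq G$ be nonempty and
$\GL_t$-invariant. Suppose that a subspace $Y$ satisfies
$|B\cap Y|\ge\kappa_1|B|$ and $|Y|\le|B|/\kappa_1$. Then some subspace
$V\subseteq\F_2^J$ satisfies
\[
 |B\cap V^t|\ge\kappa'\max\{|B|,|V^t|\}.
\]
\end{lemma}

\begin{proof}
For $g\in\GL_t$, define the overlap $o(g)=|B\cap Y\cap gY|/|B\cap Y|$. Note that
$B\cap gY=g(B\cap Y)$.

\emph{Step 1: creating a gap.}
Suppose that $\kappa_1/2\le o(g)<0.9$ for some $g$. Then
\[
 |B\cap(Y+gY)|\ge(2-o(g))\,|B\cap Y|\ge1.1\,|B\cap Y| .
\]
Also $|Y\cap gY|\ge o(g)\,|B\cap Y|\ge\kappa_1^2|B|/2$, so
\[
 \frac{|Y+gY|}{|B|}=\frac{|Y|^2}{|B|\,|Y\cap gY|}
 \le\frac2{\kappa_1^2}\Big(\frac{|Y|}{|B|}\Big)^2 .
\]
Replace $Y$ by $Y+gY$ and repeat. This can happen at most
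$\log_{1.1}(1/\kappa_1)$ times. At the end, we still have
$|B\cap Y|\ge\kappa_1|B|$, and $|Y|\le C|B|$ for some $C\ge1$ that depends only on
$\kappa_1$. Moreover, every $g$ has $o(g)<\kappa_1/2$ or $o(g)\ge0.9$.

\emph{Step 2: every overlap is large.}
Let $\Gamma=\{g:o(g)\ge0.9\}$. The quantity $1-o(g)$ is the fraction of $B\cap Y$
that lies outside $g(B\cap Y)$. Hence $1-o(gg')\le(1-o(g))+(1-o(g'))$. For
$g,g'\in\Gamma$ this gives $o(gg')\ge0.8$, and then $gg'\in\Gamma$ by the gap. So
$\Gamma$ is a subgroup.

Let $O$ range over the $\GL_t$-orbits in $B$. For uniform $g\in\GL_t$,
Cauchy--Schwarz gives
\[
 \E_go(g)=\frac1{|B\cap Y|}\sum_O\frac{|O\cap Y|^2}{|O|}
 \ge\frac{|B\cap Y|}{|B|}\ge\kappa_1 .
\]
Elements outside $\Gamma$ contribute at most $\kappa_1/2$ to this average. So
$\Gamma$ has index at most $2/\kappa_1$. For $t\ge3$ the group $\GL_t$ is simple,
so it acts faithfully on the cosets of any proper subgroup. If
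$|\GL_t|>\lfloor2/\kappa_1\rfloor!$, we must therefore have $\Gamma=\GL_t$.

\emph{Step 3: whole orbits lie in $Y$.}
By Step 2, the average of $\Pr_g[gz\notin Y]$ over $z\in B\cap Y$ is at most
$0.1$. So at least half of these $z$ satisfy $\Pr_g[gz\notin Y]\le0.2$. We claim
that each such $z$ has $gz\in Y$ for all $g$.

If not, there is a linear functional $\chi:G\to\F_2$ that vanishes on $Y$ but not
on the whole orbit of $z$. The map $g\mapsto\chi(gz)$ is linear in the entries of
$g$. So it equals $\sum_ag_a\cdot n_a$, where $g_1,\ldots,g_t$ are the rows of $g$
and some $n_a\in\F_2^t$ is nonzero. Fix this $a$, and condition on the rows of $g$
other than $g_a$. They span a uniformly random hyperplane of $\F_2^t$, and $g_a$
is uniform on its complement. The bit $g_a\cdot n_a$ is then uniform unless $n_a$
is the normal vector of the hyperplane. Hence
\[
 \Pr_g[gz\notin Y]\ge\Pr_g[\chi(gz)\ne0]
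 \ge\frac12\Big(1-\frac1{2^t-1}\Big)>0.2 ,
\]
a contradiction.

Thus $Y_0=\bigcap_ggY$ contains at least half of $B\cap Y$. It is a
$\GL_t$-invariant subspace. Let $e_{aa'}$ denote the $t\times t$ matrix units. For
$a\ne a'$, the space $Y_0$ is preserved by $I+e_{aa'}$, hence by $e_{aa'}$, and
hence by $e_{aa}=e_{aa'}e_{a'a}$. It follows that $Y_0=V^t$, where $V$ is the set
of first rows of elements of $Y_0$. We have $|B\cap V^t|\ge\kappa_1|B|/2$ and
$|V^t|\le C|B|$. So we may take $\kappa'=\kappa_1/(2C)$.
\end{proof}

\begin{lemma}[Full symmetry gives a partition]\label{lem:algebra}
For every $\kappa'>0$ there is $t_0$ such that the following holds for $t\ge t_0$.
If $B\subseteq G$ is symmetric and a subspace $V\subseteq\F_2^J$ satisfies
$|B\cap V^t|\ge\kappa'\max\{|B|,|V^t|\}$, then $V^t=Y_{\cP}$ for some partition
$\cP$ of $J$.
\end{lemma}

\begin{proof}
We show that $V$ contains the all-ones vector and is closed under $\circ$. The
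supports of the vectors in $V$ then form a Boolean algebra of subsets of $J$, and
its atoms are the parts of $\cP$. Write $B_0=B\cap V^t$.

Adding a fixed $c\in Q$ to every color preserves $B$. This adds the all-ones
vector to each row $a$ with $c_a=1$. If the all-ones vector were not in $V$, the
$q$ images of $B_0$ would lie in distinct cosets of $V^t$. Then $q|B_0|\le|B|$,
which is impossible for $q>1/\kappa'$.

Now suppose that $V$ is not closed under $\circ$. Let $B_{12}$ be the set of
$z\in B_0$ with $z_1\circ z_2\notin V$. For $c\in Q$ with $c_1=c_2=0$, the map
$u\mapsto u+u_1u_2\,c$ is a permutation of $Q$. Let $\phi_c$ be its action on $G$.
It fixes the first two rows of $z$, and adds $c_a(z_1\circ z_2)$ to row $a$.

For $z\in B_{12}$, the matrix $\phi_c(z)$ determines $c$, because its $a$-th row
lies outside $V$ exactly when $c_a=1$. It therefore determines $z$ as well. All
these matrices lie in $B$, so $|B_{12}|\le2^{2-t}|B|$. The same bound holds for
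each of the $\lfloor t/2\rfloor$ pairs of rows $(2a-1,2a)$.

The remaining elements of $B_0$ satisfy $z_{2a-1}\circ z_{2a}\in V$ for all
$a\le\lfloor t/2\rfloor$. The bilinear map $V\times V\to\F_2^J/V$ induced by
$\circ$ is nonzero. By Fact~\ref{fact:pit}, at most a
$(3/4)^{\lfloor t/2\rfloor}$ fraction of $V^t$ has this property. Altogether,
\[
 |B_0|\le\lfloor t/2\rfloor\,2^{2-t}\,|B|+(3/4)^{\lfloor t/2\rfloor}\,|V^t| .
\]
For large $t$, this is less than $\kappa'\max\{|B|,|V^t|\}$, a contradiction.
\end{proof}

\section{Consequences for Estimation and Certification}

In this section we use the construction of Section~\ref{sec:main} with $k=1$.
Thus $K=1$, $d=N$, and $\Pi_*=I-hh^\top$. In each proof we try all profiles, and
the running time is bounded as in the proof of Theorem~\ref{thm:main}.

\subsection{Regression and Covariance Estimation}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
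It suffices to turn a solution of either task into a matrix $\hat\Pi$ with
$\norm{\hat\Pi-\Pi_*}_F^2\le0.99$ in the planted case.

For regression, note that the all-zero coloring always belongs to $Y_*$. Use the
coordinate of $X$ indexed by it as the label, and the other $N-1$ coordinates as
the covariates. The inliers satisfy $\iprod{h,X}=0$. So their labels are given
exactly by $\ell_*=-\one_{Y_*\setminus\{0\}}$. Deleting the label coordinate is a
linear bijection from $h^\perp$ to $\R^{N-1}$. Hence the covariates have a
nonsingular covariance and remain $(12,\delta)$-anti-concentrated.

If $\norm{\hat\ell-\ell_*}\le\norm{\ell_*}/2$, then $u=(1,-\hat\ell)/\sqrt S$
satisfies $\norm{u-h}\le1/2$. The sine of the angle between $u$ and $h$ is then at
most $1/2$. So $\hat\Pi=I-uu^\top/\norm u^2$ satisfies
$\norm{\hat\Pi-\Pi_*}_F^2\le1/2$.

For covariance estimation, a matrix $\hat\Sigma$ as in the statement has the same
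range as $\Pi_*$. The projector onto this range is $\Pi_*$ itself.
\end{proof}

\subsection{Certifying Anti-Concentration}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
For each profile, draw $n=d^8$ independent copies of $X$. The covariance of $X$ is
$I$, and $\norm X^2=O_{\alpha,\delta}(d^2)$ always. By Hoeffding's inequality,
with probability $1-e^{-\Omega(d)}$, every entry of the empirical second moment
matrix is within $1/(2d)$ of its mean. That matrix then lies between $I/2$ and
$2I$.

In the planted case, each point lies on $h^\perp$ with probability at least
$1-\epsilon>\alpha$. So we get a Yes instance with probability $1-e^{-\Omega(d)}$.

If $\varphi$ is unsatisfiable, then every profile is in the null case. There $\cE$
always holds, so the law of $X$ is $(12,\delta)$-anti-concentrated by
Lemma~\ref{lem:valid}. Slabs in $\R^d$ have VC dimension $O(d)$. By uniform
convergence, with probability $1-e^{-\Omega(d)}$, the empirical measure of every
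slab is within $\delta$ of its probability. This gives a No instance.

The number of profiles is at most $d$ for large $\nu$, by~\eqref{eq:profiles}. Run
the distinguisher $O(\log d)$ times on each instance and take the majority answer.
Declare $\varphi$ satisfiable if some instance is classified as Yes. By a union
bound, this decides $\varphi$ with probability $1-o(1)$. For small $c$, it
contradicts Fact~\ref{fact:unique}.
\end{proof}

\begin{thebibliography}{BBHKSZ12}\small

\bibitem[AC12]{AC12} S.~Aaronson and P.~Christiano. Quantum money from hidden
subspaces. STOC, 2012.

\bibitem[BK21]{BK21} A.~Bakshi and P.~K. Kothari. List-decodable subspace
recovery: Dimension independent error in polynomial time. SODA, 2021.
arXiv:2002.05139.

\bibitem[BKRTV24]{BKRTV24} A.~Bakshi, P.~K. Kothari, G.~Rajendran, M.~Tulsiani and
A.~Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians.
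arXiv:2405.15084, 2024.

\bibitem[BS94]{BS94} A.~Balog and E.~Szemer\'edi. A statistical theorem of set
addition. \emph{Combinatorica} 14, 1994.

\bibitem[BBHKSZ12]{BBHKSZ12} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner,
D.~Steurer and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their
applications. STOC, 2012.

\bibitem[BL89]{BL89} G.~Bergman and H.~W. Lenstra. Subgroups close to normal
subgroups. \emph{J. Algebra} 127, 1989.

\bibitem[BGLR25]{BGLR25} V.~Bhattiprolu, V.~Guruswami, E.~Lee and X.~Ren.
Inapproximability of finding sparse vectors in codes, subspaces, and lattices.
FOCS, 2025.

\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J. Song and Y.~Tang. Continuous
LWE. STOC, 2021.

\bibitem[CIKP08]{CIKP08} C.~Calabro, R.~Impagliazzo, V.~Kabanets and R.~Paturi.
The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. \emph{J.
Comput. Syst. Sci.} 74, 2008.

\bibitem[CFG$^+$17]{CFG17} M.~Cygan, F.~Fomin, A.~Golovnev, A.~Kulikov,
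I.~Mihajlin, J.~Pachocki and A.~Soca{\l}a. Tight lower bounds on graph embedding
problems. \emph{J. ACM} 64, 2017.

\bibitem[DHPT25]{DHPT25} I.~Diakonikolas, S.~Hopkins, A.~Pensia and S.~Tiegel. SoS
certifiability of subgaussian distributions and its algorithmic applications.
STOC, 2025.

\bibitem[DKLPP23]{DKLPP23} I.~Diakonikolas, D.~Kane, J.~Lee, A.~Pensia and
T.~Pittas. A spectral algorithm for list-decodable covariance estimation in
relative Frobenius norm. NeurIPS, 2023.

\bibitem[DKPPS21]{DKPPS21} I.~Diakonikolas, D.~Kane, A.~Pensia, T.~Pittas and
A.~Stewart. Statistical query lower bounds for list-decodable linear regression.
arXiv:2106.09689, 2021.

\bibitem[DS89]{DS89} D.~Donoho and P.~Stark. Uncertainty principles and signal
recovery. \emph{SIAM J. Appl. Math.} 49, 1989.

\bibitem[GSSV25]{GSSV25} C.~Gao, L.~Shan, V.~Srinivas and A.~Vijayaraghavan.
Learning confidence ellipsoids and applications to robust subspace recovery.
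arXiv:2512.16875, 2025.

\bibitem[Gow98]{Gow98} W.~T. Gowers. A new proof of Szemer\'edi's theorem for
arithmetic progressions of length four. \emph{Geom. Funct. Anal.} 8, 1998.

\bibitem[HM13]{HM13} M.~Hardt and A.~Moitra. Algorithms and hardness for robust
subspace recovery. COLT, 2013.

\bibitem[HL19]{HL19} S.~Hopkins and J.~Li. How hard is robust mean estimation?
COLT, 2019.

\bibitem[IP01]{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT.
\emph{J. Comput. Syst. Sci.} 62, 2001.

\bibitem[IK22]{IK22} M.~Ivkov and P.~K. Kothari. List-decodable covariance
estimation. STOC, 2022. arXiv:2206.10942.

\bibitem[JV26]{JV26} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to
predict robust subspace recovery. arXiv:2603.02594, 2026.

\bibitem[KKK19]{KKK19} S.~Karmalkar, A.~Klivans and P.~K. Kothari. List-decodable
linear regression. NeurIPS, 2019.

\bibitem[Kha95]{Kha95} L.~Khachiyan. On the complexity of approximating extremal
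determinants in matrices. \emph{J. Complexity} 11, 1995.

\bibitem[MW21]{MW21} C.~Mao and A.~Wein. Optimal spectral recovery of a planted
vector in a subspace. arXiv:2105.15081, 2021.

\bibitem[RY20a]{RY20a} P.~Raghavendra and M.~Yau. List decodable learning via sum
of squares. SODA, 2020.

\bibitem[RY20b]{RY20b} P.~Raghavendra and M.~Yau. List decodable subspace
recovery. COLT, 2020.

\bibitem[Ruz99]{Ruz99} I.~Ruzsa. An analog of Freiman's theorem in groups.
\emph{Ast\'erisque} 258, 1999.

\bibitem[Sch80]{Sch80} G.~Schlichting. Operationen mit periodischen
Stabilisatoren. \emph{Arch. Math.} 34, 1980.

\bibitem[Sto26]{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave
distributions. arXiv:2609.30105, 2026.

\end{thebibliography}

\appendix

\section{Exact Recovery in Unlimited Time}\label{sec:exact}

For completeness, we verify that our hard instances are statistically easy. The
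statement is a variant of the identifiability results in~\cite{KKK19}
and~\cite[Appendix~A]{BK21}.

\begin{proposition}
Let $\cD$ be $(12,\delta)$-anti-concentrated with covariance $\Pi_*$, where
$\delta\le\alpha/100$. Given $n\ge C d/\alpha^3$ samples from
$\sub_{\cD}(\alpha,\Pi_*)$, for an absolute constant $C$, exhaustive search
returns at most $2/\alpha$ subspaces. With probability at least $0.99$, one of
them is $V_*$. If $\alpha\ge2/3$, it returns at most one subspace.
\end{proposition}

\begin{proof}
Let $a=\lceil\alpha n\rceil$. Call a set of $a$ sample indices \emph{robust} if
every proper subspace of the span of its points contains at most $\alpha a/4$ of
them. Return the spans of all robust sets.

Each proper subspace of $V_*$ has probability at most $12\delta\le0.12\alpha$
under $\cD$. Linear subspaces of $\R^d$ have VC dimension at most $d$. So, with
probability at least $0.99$, the inliers span $V_*$ and form a robust set.

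If two robust sets have different spans, then the intersection of the spans is a
proper subspace of one of them. Hence the two sets share at most $\alpha a/4$
indices. If there were $j=\lceil2/\alpha\rceil$ different spans, the corresponding
sets would cover at least $ja\,(1-(j-1)\alpha/8)\ge3n/2$ indices, which is
impossible. Finally, if $\alpha\ge2/3$, then any two sets of size $a$ share at
least $2a-n\ge a/2$ indices. So all robust sets have the same span.
\end{proof}

\end{document}
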